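# A SQUARE-ROOT LAW FOR SPARE RACK CAPACITY IN TOOL SWITCHING WITH TOLERANCES

Claude

*Autonomous unpublished manuscript*

A punch press must produce a known sequence of parts with round holes. Each hole can be punched by any tool within its tolerance, and mounting a tool costs one setup. We ask how closely an efficient algorithm with $u+s$ rack slots can approach the fewest setups attainable with $u$ slots. We obtain three results. First, a polynomial-time algorithm achieves the ratio $O(\log u+u\log^2u/(s+1)^2)$. Second, for fixed $\varepsilon>0$, the ratio $1+\varepsilon$ is attainable in quasi-polynomial time with $O(\sqrt{u\log u})$ spare slots, and in polynomial time with $\varepsilon u$ spare slots. Third, no polynomial-time algorithm achieves the ratio $u^{1-\eta}/(s+1)^2$ for a fixed $\eta>0$ unless P = NP, or the ratio $u/((s+1)^2\log^3u)$ unless the Exponential Time Hypothesis fails. These lower bounds hold even if each part has one hole and each hole accepts at most two tools.

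---

Daskin, Jones and Lowe (1990) showed how tolerances can be used to reduce the tooling of a punch press. The tools that can punch a round hole form an interval of sizes, and this makes it possible to find the best single loading of the rack in polynomial time. Their purpose was to avoid setups. They did not treat the case in which no single loading will do, and they named models of parts production as a direction for further work.

Tang and Denardo (1988) studied setups when each part requires specified tools. For a given sequence of parts, it is optimal to keep the tools that will be needed soonest. This rule extends the paging rule of Belady (1966).

Thus tolerances are easy without setups, and setups are easy without tolerances. This paper considers the two together. We show that the combined problem admits essentially no useful approximation if the rack capacity $u$ must be met exactly, and that a small reserve of slots changes this completely. Up to logarithmic factors, and under a standard complexity assumption, the best ratio attainable in polynomial time with $s$ spare slots is

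$$1+\frac{u}{(s+1)^2}.$$

In particular, $u^{0.49}$ spare slots leave the problem hard to approximate within a power of $u$. With $u^{0.51}$ spare slots and large $u$, it has a quasi-polynomial approximation scheme.

The square in this formula is not what the usual argument gives. Suppose we repeatedly load the rack for the longest run of parts that $u+s$ tools can cover. A schedule with $u$ slots must make at least $s+1$ setups for each reloading, so the ratio is $O(1+u/(s+1))$. This is the phase argument familiar from Sleator and Tarjan (1985). It guarantees a constant ratio only when $s$ is proportional to $u$.

Earlier work falls into two groups. The first concerns a single loading. Hsu et al. (1995) select tools for whole parts by Lagrangian relaxation. Hassin and Tamir (1991), Brank and Hočevar (2026), and Chi and Lian (2026) give algorithms for covering on a line and for the underlying path problem.

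The second group concerns paging in which any member of a set can serve a request. For arbitrary sets of size $l$, Chiplunkar and Vishwanathan (2015) obtain the offline ratio $l$ with $lu$ slots, and give evidence that this many slots are needed. For laminar sets, Chrobak et al. (2023) obtain a ratio equal to the depth of the family. Chierichetti, Kumar and Vassilvitskii (2009) and Neglia, Garetto and Leonardi (2022) study similarity caching, in which a nearby object can serve a request; the latter prove NP-hardness in spaces more general than the line. We know of no earlier near-optimal guarantee for intervals with $o(u)$ spare slots, and of no earlier hardness of approximation for intervals.

Section 1 gives the model and the two theorems. Section 2 shows how to turn a mixture of schedules into one schedule, which is where the square root enters. Sections 3 and 4 use this step to obtain the algorithms. Section 5 proves the lower bounds.

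## 1. PROBLEM STATEMENT AND MAIN RESULTS

The tools are numbered $1,\dots,n$ by size. One part is produced in each of the periods $1,\dots,T$, in a given order. Each hole $i$ has

- a period $t_i$;
- a nonempty interval $H_i$ of tools that can punch it;
- a rational or infinite penalty $b_i\ge0$ for not punching it.

A hole with $b_i=\infty$ is *mandatory*. The sets $H_i$ are intervals under the assumption of Daskin, Jones and Lowe that no tool's own tolerance interval contains another's (their Lemma 3).

A *schedule* is a sequence of tool sets $X_1,\dots,X_T$. With $X_0=\emptyset$, its cost is

$$\sum_{t=1}^T|X_t\setminus X_{t-1}|+\sum_{i:\,H_i\cap X_{t_i}=\emptyset}b_i .$$

The first sum counts *setups*. Let OPT be the least cost subject to $|X_t|\le u$ for all $t$. We assume that $2\le u\le n$ and that OPT is finite.

An algorithm has *ratio $\rho$ with $s$ spare slots* if it returns a schedule with $|X_t|\le u+s$ for all $t$ and cost at most $\rho\cdot\mathrm{OPT}$. All algorithms are deterministic. We write $N$ for the input length, and $\log$ has base 2.

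**Theorem 1.** *Let $0<\varepsilon\le1$.*

*(a) For every integer $s$ with $0\le s\le u$, the ratio $O(\log u+u\log^2u/(s+1)^2)$ is attainable with $s$ spare slots in polynomial time.*

*(b) The ratio $1+\varepsilon$ is attainable with $O\big(\sqrt{(u/\varepsilon)\log(u/\varepsilon)}\big)$ spare slots in time $N^{O(\varepsilon^{-3}\log^5(u/\varepsilon))}$.*

*(c) For fixed $\varepsilon$, the ratio $1+\varepsilon$ is attainable with at most $\varepsilon u$ spare slots in polynomial time.*

Call an instance *simple* if each part has one hole, that hole is mandatory, and it accepts either one tool or two adjacent tools.

**Theorem 2.** *Let $s(u)\ge0$ be an integer computable in time polynomial in $u$, and let $\rho(u)\ge1$. Suppose an algorithm has ratio $\rho(u)$ with $s(u)$ spare slots on simple instances.*

*(a) Suppose that $\rho(u)(s(u)+1)^2\le u^{1-\eta}$ for some $\eta>0$ and all large $u$. If the algorithm runs in polynomial time, then P = NP. If it runs in quasi-polynomial time, then every problem in NP can be solved in quasi-polynomial time.*

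*(b) Suppose that $\rho(u)(s(u)+1)^2\le u/\log^3u$ for all large $u$. If the algorithm runs in polynomial time, then the Exponential Time Hypothesis fails.*

**Observation 1.** Theorem 1 also covers graded quality losses. Suppose that punching hole $i$ with tool $j$ costs $f_i(j)\ge0$, where $f_i$ is first nonincreasing and then nondecreasing. Let $v_0<\dots<v_r=b_i$ list $b_i$ and the values of $f_i$ below it. For $1\le l\le r$, create a hole with interval $\{j:f_i(j)\le v_{l-1}\}$ and penalty $v_l-v_{l-1}$. These holes reproduce the loss apart from the constant $v_0\ge0$. The theorem therefore applies to the multiperiod median problem (Wesolowsky and Truscott 1975) on a line, with a uniform charge for opening a facility and none for closing one.

It is convenient to describe schedules in another way. A *block* $B$ is an interval of periods. A *stay* in $B$ is a pair $(j,I)$, where $j$ is a tool and $I\subseteq B$ is a nonempty interval of periods. It *serves* hole $i$ if $j\in H_i$ and $t_i\in I$. It is *permanent* if $I=B$, and *temporary* otherwise.

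A *plan* for $B$ is a finite collection of stays. Its *occupancy* at $t$ is the number of its stays that contain $t$. Its cost is the number of its stays plus the penalties of the unserved holes of $B$. A plan is *clean* if stays of the same tool are disjoint.

Plans for blocks that partition the periods combine into a schedule. The rack size is at most the occupancy. The cost is at most the sum of the costs of the plans, since each setup begins a different stay.

**Lemma 1.** *For every integer $C\ge1$, the periods can be divided into $g\le1+\mathrm{OPT}/C$ blocks, with a clean plan for each block, so that the following hold.*

*(i) Every occupancy is at most $u$, and the total cost is at most $(1+u/C)\mathrm{OPT}$.*

*(ii) Each plan has fewer than $2C$ temporary stays. Together the plans have at most $2\,\mathrm{OPT}$ temporary stays.*

*(iii) Each block can be divided into at most $C$ intervals, called runs, so that the interval of every stay is a union of runs.*

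**Proof.** Take an optimal schedule. We may assume that $|X_t|$ never decreases. Indeed, let $X'_t$ consist of $X_t$ and as many other tools of $X'_{t-1}$ as fit in $u$ slots. Then $X'_t\setminus X'_{t-1}\subseteq X_t\setminus X_{t-1}$, so the cost does not rise. In each period, the number of removals is now at most the number of setups.

Form the blocks from left to right. Extend a block as long as fewer than $C$ setups occur in its periods after the first. At least $C$ setups then occur after the start of one block and no later than the start of the next. Hence $g-1\le\mathrm{OPT}/C$.

Cut the maximal stays of the schedule at the block boundaries. This adds at most $u(g-1)$ stays and gives (i). Each temporary stay begins with a setup, or ends with a removal, in a period of its block other than the first. This gives (ii). The rack changes only in periods with a setup, which gives (iii). ∎

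All our algorithms have the same outer structure. For each of the $O(T^2)$ possible blocks, a subroutine returns a plan within the permitted occupancy, or fails. A shortest path computation finds the cheapest partition of the periods into blocks that have plans. It is therefore enough to analyze the subroutine on the blocks of Lemma 1.

We also compute the best schedule with a constant rack of at most $u$ tools, and return it if it is cheaper. This is the problem solved by Daskin, Jones and Lowe, and it is a special case of Lemma 4 below. If an optimal schedule makes at most $u$ setups, all its tools fit in the rack together, so a constant rack is optimal. *We may therefore assume in the analysis that $\mathrm{OPT}>u$.*

## 2. SPLICING PLANS

Linear programming will give us a mixture of plans that respects the capacity on average. Individual plans in the mixture may exceed the capacity by a great deal.

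The remedy uses the order of the tools. A permanent stay of tool $j$ serves every hole whose interval contains $j$. At the price of one slot, we may therefore follow one plan below $j$ and another above $j$. We call such a stay a *guard*.

For integers $0\le q\le W$ with $W\ge2$, put

$$\Delta(q,W)=c_0\big(\sqrt{q\log W}+\log W\big),$$

where $c_0$ is a sufficiently large absolute constant.

**Lemma 2.** *Suppose we are given a rational probability distribution on plans of finite cost for a block. Each plan has at most $W$ stays, of which at most $q$ are temporary. Suppose that the expected cost is $Z$ and that the expected occupancy is at most $U$ in every period. In polynomial time we can find a plan with occupancy at most $U+\Delta(q,W)$ and cost at most $Z+\Delta(q,W)$.*

**Proof.** The procedure has four steps.

*Step 1: windows.* Let $h=\max\{1,\sqrt{q\log W}\}$. Divide the block into *windows* from left to right. Extend a window as long as the expected number of stays that start in it, after its first period, is less than $h$.

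Stays that start after the first period of the block are temporary. As in Lemma 1, there are therefore at most $1+q/h$ windows. A stay that meets a window either contains its first period or starts later in it. Hence the expected number of stays that meet any one window is at most $U+h$.

The *profile* of a plan lists its cost and the number of its stays that meet each window. It has $D\le2+q/h$ coordinates.

*Step 2: shares.* By Carathéodory's theorem, we can reduce the support to at most $D+1$ plans without changing the expected profile. Delete the tools that none of these plans uses. The number of tools left is $n'\le(D+1)W$. If $n'=0$, return the empty plan.

A hole that loses all its tools is unserved in every remaining plan. Its penalty is a common constant, which we set aside. Every other hole accepts an interval of the remaining tools.

Write the profile of plan $e$ as $\sum_jv_{ej}$, as follows. The window coordinates of $v_{ej}$ count the stays of tool $j$ that meet each window. The cost coordinate counts the stays of tool $j$, plus the penalties of the holes unserved by plan $e$ whose smallest remaining tool is $j$. All these vectors are nonnegative.

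*Step 3: ranges.* We maintain a partition of the remaining tools into intervals, called *ranges*. Each range $R$ carries a probability vector $y_R$ on the plans, and

$$\sum_R\sum_e y_{Re}\sum_{j\in R}v_{ej}=\text{the expected profile}.\tag{1}$$

A range is *mixed* if $y_R$ has more than one positive entry. We begin with a single range that carries the distribution from Step 2. We then perform the following round $\lceil\log n'\rceil$ times.

```
Bisect each mixed range that has more than one tool;
    both halves inherit its vector.
Hold the vectors of the unmixed ranges fixed.
Replace the other vectors by a basic feasible solution of (1),
    with each vector nonnegative and summing to 1.
```

Suppose that $p$ ranges take part in the last operation. The system is feasible and has $p+D$ equations, so a basic feasible solution has at most $p+D$ positive entries. Each range has at least one. Hence at most $D$ ranges remain mixed.

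It follows that each round adds at most $D$ ranges. At the end, every mixed range is a single tool, and the number of ranges is

$$G\le1+D\lceil\log((D+1)W)\rceil=O\big(\sqrt{q\log W}+\log W\big).$$

*Step 4: output.* In each unmixed range, take the stays of its selected plan that use tools of the range. Add a guard at the first tool of every range.

The shares are nonnegative, so (1) shows that at most $U+h+G$ output stays meet any window. This bounds the occupancy.

Now consider a hole that the output does not serve. Its interval contains no guard. It therefore lies within one range, and that range is unmixed. The plan selected for that range also fails to serve the hole, so its penalty is counted in full on the left side of (1). Thus the output costs at most $Z+G$. ∎

Step 3 is a form of necklace splitting (Alon 1987). The combination of repeated bisection with linear algebra follows Alon and Graur (2021). The square root comes from balancing the $h$ slots lost within a window against the roughly $q/h$ guards.

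We next explain how to obtain a mixture. A *menu* for a block is a finite, implicitly given set of pairs $(P,z)$. Here $P$ is a plan, and $z$ is a finite rational upper bound on its cost, of encoding length polynomial in $N$ and $W$. To *search* the menu at prices $p_t\ge0$ is to find an entry that minimizes

$$z+\sum_tp_t\cdot(\text{occupancy of }P\text{ at }t),$$

or to report that the menu is empty.

**Lemma 3.** *Suppose that each plan in a menu has at most $W$ stays, of which at most $q$ are temporary. Given $U$, polynomially many searches and polynomial additional work either show that no entry has occupancy at most $U$ throughout, or produce a plan of occupancy at most $U+\Delta(q,W)$. If $(P,z)$ is any entry with occupancy at most $U$ throughout, the plan produced costs at most $z+\Delta(q,W)$.*

**Proof.** Let $o_e(t)$ be the occupancy of entry $e$ at $t$. Consider the program

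$$\text{minimize }\sum_e\mu_ez_e\quad\text{subject to}\quad\sum_e\mu_eo_e(t)\le U\ \ (t\in B),\qquad\sum_e\mu_e=1,\qquad\mu\ge0 .$$

Its dual maximizes $\theta-U\sum_tp_t$ subject to $p\ge0$ and $\theta\le z_e+\sum_tp_to_e(t)$ for all $e$. A search is an exact separation oracle for the dual. The ellipsoid method therefore either shows that the program is infeasible or finds an optimal solution of polynomial support (Grötschel, Lovász and Schrijver 1988, Chapter 6). An entry $(P,z)$ as in the statement is a feasible solution of value $z$. Now apply Lemma 2. ∎

Searching over all plans resembles the problem of stabbing rectangles by horizontal segments, for which Khan, Subramanian and Wiese (2022) give an approximation scheme. A constant relative error in the lengths of the segments, however, would cost a constant fraction of the rack. For parts (a) and (b) of Theorem 1 we need menus that preserve occupancy exactly. We obtain them by cutting stays into pieces, without lengthening any.

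## 3. A POLYNOMIAL-TIME ALGORITHM

Fix a block $B$. For an interval $I\subseteq B$ of periods and an interval $J$ of tools, possibly empty, define a family of plans $\mathcal G(I,J)$ by three rules.

1. The empty plan belongs to $\mathcal G(I,J)$.
2. If $I$ is divided into two nonempty intervals $I'$ and $I''$, then the union of a plan in $\mathcal G(I',J)$ and a plan in $\mathcal G(I'',J)$ belongs to $\mathcal G(I,J)$.
3. Let $j\in J$, and let $J^-$ and $J^+$ be the parts of $J$ below and above $j$. The stay $(j,I)$, together with a plan in $\mathcal G(I,J^-)$ and a plan in $\mathcal G(I,J^+)$, forms a plan in $\mathcal G(I,J)$.

The menu $\mathcal G_q$ consists of the plans in $\mathcal G(B,\{1,\dots,n\})$ that have finite cost, at most $u$ permanent stays, and at most $q$ temporary stays. Each is listed with its cost.

**Lemma 4.** *The menu $\mathcal G_q$ can be searched in time polynomial in $N$, $q$ and the encoding length of the prices.*

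**Proof.** Assign to the pair $(I,J)$ the holes with $t_i\in I$ and $H_i\subseteq J$. Under Rule 1, the priced cost is the sum of their penalties. Under Rule 2, it is the sum of the priced costs of the two subplans.

Under Rule 3, the new stay costs $1+\sum_{t\in I}p_t$ and serves every assigned hole whose interval contains $j$. Every other assigned hole belongs to exactly one of the two smaller pairs, and only the subplan for that pair can serve it. The priced cost is again additive.

Dynamic programming over $I$, $J$ and the numbers of permanent and temporary stays now finds the minimum. ∎

With $q=0$ and zero prices, this finds the best constant rack for the block.

**Lemma 5.** *Let $C\ge2$ and $\ell=\lceil\log C\rceil$. Each block plan of Lemma 1 can be made into a member of $\mathcal G_{4C\ell}$ by cutting each temporary stay into at most $2\ell$ pieces.*

**Proof.** Build a binary tree of depth at most $\ell$ whose leaves, in order, are the runs of the block. Each node represents an interval of periods. As in a segment tree, cut each stay into the maximal node intervals that it contains. Permanent stays are not cut, and each temporary stay yields at most $2\ell$ pieces.

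The resulting plan is clean. It remains to show that a clean plan made of node intervals within a node $I$, with tools in $J$, belongs to $\mathcal G(I,J)$. We use induction on $|I|+|J|$. If the plan is empty, use Rule 1. If it contains a stay $(j,I)$, no other stay uses tool $j$, and Rule 3 applies. Otherwise, every stay lies within a child of $I$, and Rule 2 applies. ∎

Cutting a stay changes neither the occupancy nor the set of holes served.

**Proof of Theorem 1(a).** For $2\le C\le u^2$, put $q=4C\ell$ and $W=u+q$. Both $\ell$ and $\log W$ are $O(\log u)$. There is therefore an absolute constant $c_1\ge1$ such that

$$\Delta(q,W)\le c_1\sqrt C\,\log u .$$

Choose $C=\lfloor(s/(c_1\log u))^2\rfloor$, which is at most $u^2$.

Suppose first that $C\le1$, so that $s+1=O(\log u)$. Use the best constant rack for each block. Lemma 1, applied with parameter 1, gives the ratio $1+u$ without spare slots. This is within the stated bound.

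Now suppose that $C\ge2$. Apply Lemma 3 to $\mathcal G_q$ with $U=u$. Since $\Delta\le s$, the occupancy is at most $u+s$. By Lemmas 1 and 5, the total cost is at most

$$(1+u/C)\mathrm{OPT}+4\ell\,\mathrm{OPT}+g\Delta .$$

Since $\Delta\le s\le u<\mathrm{OPT}$, we have $g\Delta\le(1+u/C)\mathrm{OPT}$. The ratio is at most

$$2+2u/C+4\ell=O\big(\log u+u\log^2u/(s+1)^2\big).\qquad∎$$

## 4. APPROXIMATION SCHEMES

To reach the ratio $1+\varepsilon$, we must leave most stays uncut. We do so by combining random sampling (Clarkson and Shor 1989) with planar separators, in the manner of Adamaszek, Har-Peled and Wiese (2019).

We use the following theorem of Lipton and Tarjan (1979). The vertices of a planar graph with $v$ vertices and nonnegative vertex weights can be divided into classes 1, 2 and 3 so that no edge joins class 1 to class 2, each of these two classes has at most two thirds of the total weight, and class 3 has at most $\sqrt{8v}$ vertices.

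Throughout this section, let $C=\lceil u/\varepsilon\rceil$ and $w_0=u+2C\le5u/\varepsilon$. Each block plan of Lemma 1 has at most $w_0$ stays. Put

$$d=1+\lceil\log_{4/3}w_0\rceil,\qquad\gamma=\frac{\varepsilon}{12d},\qquad r=\Big\lceil\big(60\ln(2w_0+2)/\gamma\big)^2\Big\rceil .$$

Regard $B\times\{1,\dots,n\}$ as a grid. Stays are horizontal segments of the grid, and holes are vertical segments.

Let $F$ be a set of stays. A *gap* at period $t$ is a maximal nonempty interval of tools that have no stay of $F$ at $t$. A *cell* of $F$ is a rectangle $I\times J$, where $I$ is a maximal interval of periods throughout which $J$ is a gap. The cells partition the grid points not on $F$. Each hole that $F$ does not serve lies in a single cell.

There are at most $3|F|+1$ cells. To see this, consider a cell that begins at period $t$. Apart from one possible initial cell that contains all the tools, either a stay bordering the cell starts at $t$, or a stay whose tool lies in the cell's gap ends at $t-1$. Each stay accounts for at most two cells in the first way and one in the second.

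**Lemma 6.** *Let $P$ be a clean plan with $w$ stays, where $r<w\le w_0$. There are a set $F\subseteq P$ of at most $r$ stays and a coloring of its cells with three colors with the following property. If the stays of $P\setminus F$ are cut wherever the color changes, then at most $\gamma w$ cuts are made, and each color receives at most $3w/4$ pieces.*

**Proof.** Draw $r$ stays from $P$ independently and uniformly, and let $F$ be the set drawn. Each side of a cell is determined by the grid boundary or by a stay of $P$. Hence all possible cells belong to a fixed list of at most $(2w_0+2)^4$ rectangles.

Put $\beta=5\ln(2w_0+2)/r$. A rectangle that meets more than $\beta w$ stays of $P$ avoids $F$ with probability at most $e^{-\beta r}=(2w_0+2)^{-5}$. We can therefore fix $F$ so that every cell meets at most $\beta w$ stays.

Call two cells adjacent if they contain neighboring grid points. This graph is a minor of the grid, so it is planar. Since $P$ is clean, each stay of $P\setminus F$ lies entirely in cells. Give each cell a weight equal to the number of these stays that begin in it.

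Color the cells by the theorem of Lipton and Tarjan. At most $\sqrt{8(3r+1)}\le6\sqrt r$ cells have color 3. A stay changes color only on entering or leaving such a cell, and it enters each cell at most once. The number of cuts is therefore at most

$$2\cdot6\sqrt r\cdot\beta w\le\gamma w .$$

Color 3 receives at most $6\sqrt r\,\beta w\le\gamma w$ pieces. A piece of color 1 either begins its stay or follows a cut. There are thus at most $2w/3+\gamma w\le3w/4$ such pieces, and the same holds for color 2. ∎

For a set $K$ of holes of the block and an integer $k\ge0$, define a set of entries $\mathcal H_k(K)$. The set $\mathcal H_0(K)$ contains only the empty plan, with value $\sum_{i\in K}b_i$. For $k\ge1$, an entry is formed as follows.

1. Choose a set $F$ of at most $r$ stays, and color its cells with three colors.
2. For $c=1,2,3$, let $K_c$ consist of the holes of $K$ that are not served by $F$ and lie in a cell of color $c$. Choose an entry $(P_c,z_c)\in\mathcal H_{k-1}(K_c)$.
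3. Combine $F$, $P_1$, $P_2$ and $P_3$, retaining any repeated stays. Give the result the value $|F|+z_1+z_2+z_3$.

By induction, the value of an entry is at least the cost of its plan with respect to the holes $K$.

**Lemma 7.** *Let $k\ge1$, and let $P$ be a clean plan with $w\le\min\{w_0,(4/3)^{k-1}\}$ stays. For every $K$, the set $\mathcal H_k(K)$ has an entry with the same occupancy as $P$ and at most $(1+\gamma)^kw$ stays. Its value is its number of stays plus the penalties of the holes of $K$ that $P$ does not serve.*

**Proof.** If $w\le r$, take $F=P$ and choose no further stays. This covers the case $k=1$.

Otherwise, apply Lemma 6. The pieces of color $c$ form a clean plan with at most $3w/4$ stays. A hole of $K_c$ lies in one cell, so $P$ serves it if and only if a piece of color $c$ does. Apply the induction hypothesis to the three colors. Occupancy is preserved, and the number of stays is at most

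$$|F|+(1+\gamma)^{k-1}(w-|F|+\gamma w)\le(1+\gamma)^kw.\qquad∎$$

**Proof of Theorem 1(b).** Put $W=q=2w_0$, so that

$$\Delta=\Delta(q,W)=O\big(\sqrt{(u/\varepsilon)\log(u/\varepsilon)}\big).$$

If $\Delta>\varepsilon u$, then $u=O(\varepsilon^{-3}\log(u/\varepsilon))$. In this case we solve the problem exactly, by dynamic programming over all racks, in time $N^{O(u)}$. Assume from now on that $\Delta\le\varepsilon u$.

For a block with hole set $K$, let the menu consist of the entries of $\mathcal H_d(K)$ that have finite value and at most $W$ stays. To search it, try all choices in Step 1 recursively, keeping the best priced entry for each number of stays up to $W$. There are $N^{O(r)}$ choices at each of $d$ levels. The time is $N^{O(rd)}$, and $rd=O(\varepsilon^{-2}\log^5(u/\varepsilon))$.

We have $(1+\gamma)^d\le1+\varepsilon$. By Lemma 7, each block plan of Lemma 1 has a counterpart in the menu with the same occupancy and with value at most $1+\varepsilon$ times its cost. Apply Lemma 3 with $U=u$. The occupancy is at most $u+\Delta$. Since

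$$g\Delta\le(1+\varepsilon\,\mathrm{OPT}/u)\,\varepsilon u\le2\varepsilon\,\mathrm{OPT},\tag{2}$$

the total cost is at most $((1+\varepsilon)^2+2\varepsilon)\mathrm{OPT}\le(1+5\varepsilon)\mathrm{OPT}$. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

**Proof of Theorem 1(c).** Keep $W$, $q$ and $\Delta$ as above. If $\Delta>\varepsilon u$, then $u$ is bounded in terms of $\varepsilon$, and the exact dynamic program takes polynomial time.

Otherwise, let $r'=\lceil5/\varepsilon^2\rceil$. Consider plans that consist of some guards and at most $r'$ stays in each maximal interval of tools without a guard. The menu contains those plans of this form that have finite cost and at most $W$ stays, each listed with its cost.

A hole not served by a guard lies within one of these intervals, so the priced cost is additive over the guards and intervals. A dynamic program over the last guard and the number of stays used searches the menu in time $N^{O(r')}$.

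Take a block plan of Lemma 1 and list its stays in order of tool. Select the tool of every $r'$th stay. Replace all stays of each selected tool by one guard. The result belongs to the menu, and its cost has not risen. Its occupancy has risen by at most $w_0/r'\le\varepsilon u$.

Apply Lemma 3 with $U=u+\lfloor\varepsilon u\rfloor$. The resulting schedule uses at most $2\varepsilon u$ spare slots. By Lemma 1 and (2), it costs at most $(1+3\varepsilon)\mathrm{OPT}$. Replace $\varepsilon$ by $\varepsilon/3$. ∎

## 5. WHY FEWER SPARE SLOTS DO NOT SUFFICE

We store a truth value in a long chain of overlapping tolerances, so that changing the value takes many setups. Spare slots can defeat this in two ways. They can serve a test of the chain directly, or they can break the chain so that it holds both values. We prevent the first by testing at order $s$ places at once, and the second by using order $s$ copies. These two factors produce the square.

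**Lemma 8.** *Let $\Phi$ be a formula in conjunctive normal form with $\nu$ variables and $m$ clauses, each on three distinct variables. Let $a=s+1$, and suppose that*

$$\lambda=\Big\lfloor\frac{u}{152a^2\nu}\Big\rfloor\ge1 .$$

*In time polynomial in $u$ and $m$, we can construct a simple instance with the following properties.*

*(i) If $\Phi$ is satisfiable, some schedule with $u$ slots serves all holes with at most $145a^2mu$ setups.*

*(ii) If $\Phi$ is unsatisfiable, every schedule with $u+s$ slots that serves all holes makes at least $9a^2\lambda u$ setups.*

**Proof.** We first allow several holes in a part. All holes are mandatory.

*Chains.* A *chain* has $L=8a\lambda$ stations and uses $2L$ consecutive tools, numbered locally from 1. Station $l$ owns the *low* tool $2l-1$ and the *high* tool $2l$. The *standing holes* of the chain are the intervals $\{j,j+1\}$ for $1\le j<2L$.

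If these holes are served, each station has at least one tool mounted. Call a station *double* if both are mounted, and otherwise *low* or *high* according to its tool. The hole $\{2l,2l+1\}$ shows that

$$\text{a low station is never immediately followed by a high station.}\tag{3}$$

Divide the chain into $8a$ *sections* of $\lambda$ consecutive stations. We define two tests, each made of $4a$ holes that accept a single tool.

- The *positive test* requires the low tool at the first station of each section in the first half of the chain.
- The *negative test* requires the high tool at the last station of each section in the second half.

*The instance.* Take $18a$ copies of $\Phi$. Give each variable of each copy its own chain, on its own interval of tools. There are $144a^2\nu\lambda$ stations in all. Add $u-144a^2\nu\lambda-8a\ge0$ further tools, each with a standing hole that accepts only that tool.

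There is one part for each copy and each clause. It contains all standing holes. For each of the three literals of the clause, it also contains the test of that literal's sign on the chain of its variable in that copy.

A *round* lists each of these $18am$ parts once. The instance consists of $u$ rounds.

*The satisfiable case.* Fix a satisfying assignment. Make every station low in the chains of true variables, and high in the chains of false variables. Mount the further tools as well. This serves all standing holes and leaves $8a$ slots free.

In each part, at least one of the three tests is already served. The other two need at most $8a$ tools. The number of setups is at most

$$u+u\cdot18am\cdot8a\le145a^2mu .$$

The same loading, with an assignment chosen separately for each clause, shows that OPT is finite for every $\Phi$.

*The unsatisfiable case.* Consider a schedule with $u+s$ slots that serves all holes. In any period, at most $8a+s<9a$ stations are double.

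Each part tests $12a$ distinct sections. More than $3a$ of them contain no double station. Hence the test of some literal of the clause has at least $a$ such sections. Call this literal *confirmed* for the current copy and round.

By (3), these sections are entirely low if the literal is positive, and entirely high if it is negative. Thus a positive confirmation exhibits at least $a\lambda$ low stations in the first half of a chain. A negative confirmation exhibits at least $a\lambda$ high stations in the second half.

Fix a round. In each copy, every clause has a confirmed literal. Since $\Phi$ is unsatisfiable, each copy has a variable for which both literals are confirmed.

In the first period of the round, at least $9a$ copies contain no double station. Take such a copy, and consider the chain of a variable confirmed with both signs. By (3), in that first period the chain consists of high stations followed by low stations. So either its first half is entirely high or its second half is entirely low.

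In the first case, the positive confirmation requires at least $a\lambda$ low tools to be mounted later in the round. In the second case, the negative confirmation requires at least $a\lambda$ high tools to be mounted later in the round. Different copies use different tools. Each round therefore has at least $9a^2\lambda$ setups, which gives the bound in (ii).

*One hole per part.* Let $Z=9a^2\lambda u$. Replace each part by $Z$ consecutive passes through its holes, with one hole per period. The schedule for the satisfiable case carries over at the same cost.

Suppose a schedule for the new instance makes fewer than $Z$ setups. For each original part, some pass has no setup. The rack in the first period of that pass then serves every hole of the part. These racks, in order, form a schedule for the original instance with no more slots and no more setups. This is impossible when $\Phi$ is unsatisfiable. ∎

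**Proof of Theorem 2.** Given $\Phi$, suppose we have chosen $u$ so that

$$\rho(u)\,(s(u)+1)^2\le\frac{u}{5000\,\nu m}.\tag{4}$$

Since $\rho(u)\ge1$, Lemma 8 applies with $s=s(u)$, and $\lambda\ge u/(304a^2\nu)$. The quotient of its two bounds is

$$\frac{9\lambda}{145m}\ge\frac{9u}{44080\,a^2\nu m}>\frac{u}{5000\,a^2\nu m}\ge\rho(u).$$

The cost of the algorithm's schedule therefore tells us whether $\Phi$ is satisfiable.

For (a), inequality (4) holds for all large formulas with $u=\lceil(5000\nu m)^{1/\eta}\rceil$. The instance then has polynomial size, and both conclusions follow.

For (b), take $\log u=\lceil(5000\nu m)^{1/3}\rceil$. Since we may assume $\nu\le3m$, this decides satisfiability in time $2^{O(m^{2/3})}$. The Exponential Time Hypothesis excludes time $2^{o(m)}$ (Impagliazzo, Paturi and Zane 2001). ∎

**Observation 2.** The hard instances need only one tolerance. Give the stock tools exact diameters $1,\dots,n$, and give every hole the tolerance $\pm0.6$. A hole of nominal diameter $j$ then accepts only tool $j$. A hole of nominal diameter $j+\frac12$ accepts exactly tools $j$ and $j+1$.

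## 6. CONCLUSION

We have determined, up to logarithmic factors and under the Exponential Time Hypothesis, how spare rack capacity trades against the approximability of setups for a given sequence of parts with round holes. Allowing a second tool for a hole takes the problem from exact solvability to hardness within $u^{1-\eta}$. A reserve of slightly more than $\sqrt u$ slots restores near-optimal schedules in quasi-polynomial time. The results are asymptotic, and we make no claim that the algorithms are practical as stated.

The law does not extend to holes with two size parameters. Deciding whether $p$ points pierce a family of unit squares is NP-complete (Fowler, Paterson and Tanimoto 1981). Put $c$ distant copies of such a family into one part and let $u=cp$. Any rack with fewer than $u+c$ tools uses at most $p$ tools for some copy. Taking $c$ to be a large power of $p$ shows that even finding a feasible rack with $u^{1-\eta}$ spare slots is NP-hard.

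Two questions remain. The first is whether a constant ratio, or the ratio $1+\varepsilon$, is attainable in polynomial time with $\sqrt u\,\log^{O(1)}u$ spare slots. The second is what reserve is needed when setup costs differ among tools, since Lemma 1 relies on their being equal.
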